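\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}[proposition]{Example}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of consistency for penalized likelihood estimation of
isoform expression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Read counts from RNA sequencing (RNA-Seq) are often inflated in parts of a
gene. Jiang and Salzman proposed to locate such counts with an L1 penalty and
to refit the model without them, and showed that this two-step estimator is
consistent for a single isoform with nonnegative biases. This paper gives a
shorter proof. The residuals of the penalized fit sum to zero, and none exceeds
the tuning parameter. These two facts trap the estimator in a short interval
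starting at the smallest normalized count, so almost sure consistency follows
from the law of large numbers. There is no need to determine which counts are
discarded. The same lines cover the one-step estimator, unequal sampling rates,
and any tuning parameter of smaller order than the sequencing depth.
\end{abstract}

\section{Introduction}

RNA-Seq measures the abundance of a transcript isoform through the numbers of
reads that fall in different parts of its gene. These numbers are commonly
modeled as Poisson variables with known sampling rates~\citep{Jiang2009,
Salzman2011}. In practice, a mapping artifact or an unannotated transcript can
add reads to a few exons, and the maximum likelihood estimate then stays wrong
however deeply the sample is sequenced.

\citet{Jiang2013} addressed this problem by giving each count its own bias
parameter, selecting among these parameters with an L1 penalty, and refitting
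without the penalty. Their main theoretical result (Proposition~2.6; all
numbering and comparisons refer to the arXiv version) is that the refitted
estimator is consistent for a gene with one isoform and nonnegative biases.
Their proof (Propositions~4.1--4.5) studies the selection step. It reduces the
likelihood on each possible set of retained counts, sorts the counts, defines a
stopping rule from their running means, and shows that the rule eventually
stops before the first biased count. We know of no other proof. \citet{Li2014}
compare the estimator numerically with a robust negative binomial method. In
linear regression, an L1 penalty on case-specific parameters is well known to
clip the residuals and to reproduce the estimator of~\citet{Huber1964};
see~\citet{She2011} and~\citet{Lee2012}. We borrow this view of the penalty.

This paper replaces the study of the selection step by one deterministic
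inequality. Residuals that are clipped from above and sum to zero are also
bounded from below. This keeps the estimator close to the smallest normalized
count, whichever counts are retained, and the smallest normalized count is
itself consistent. The proof uses first derivatives and the law of large
numbers, and assumes no result from the papers above.

\section{A direct approach to consistency}

\subsection{The Model}

Consider a gene with one isoform and a fixed number $J$ of read categories.
Category $j$ has sampling rate $a_j=Nc_j$, where $N=1,2,\ldots$ is the
sequencing depth and $c_j>0$ is a known constant. The read counts satisfy
\begin{equation}\label{model}
n_j\sim\text{Poisson}\left(a_j\theta^*e^{b_j^*}\right),\qquad
\theta^*>0,\qquad \min_j b_j^*=0,
\end{equation}
where $\theta^*$ is the true abundance and the $b_j^*$ are the true biases. The
last condition says that all biases are nonnegative and at least one category
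is unbiased. Without an unbiased category $\theta^*$ would not be identifiable.

The log-likelihood, up to a constant, and its penalized version are
\[
l(\theta,b)=\sum_{j=1}^J\left\{n_j\ln\left(a_j\theta e^{b_j}\right)
-a_j\theta e^{b_j}\right\},\qquad
f(\theta,b)=l(\theta,b)-\lambda\sum_{j=1}^J|b_j|.
\]
The two-step approach is as follows.
\begin{enumerate}
\item Let $(\hat\theta,\hat b)$ maximize $f$ over $\theta>0$ and
$b\in[0,\infty)^J$, and let $A=\{j:\hat b_j=0\}$. We call $\hat\theta$ the
one-step estimator.
\item Let $(\tilde\theta,\tilde b)$ maximize $l$ subject to $b_j=0$ for
$j\in A$. We call $\tilde\theta$ the two-step estimator.
\end{enumerate}
We will see that it makes no difference whether the sign constraint is kept in
the second step. With $c_j=1$, this is the setting of the consistency proof
of~\citet{Jiang2013}: the constraint on the fit is imposed in their
Propositions~4.1 and~4.2, and the assumption on $b^*$ in their Proposition~4.3.
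Example~\ref{unconstrained} shows that the result fails if the constraint on
the fit is dropped.

\subsection{Optimization}

We bound the solutions of the two steps without finding $A$. The following
statement involves no probability, so $\lambda$ may depend on the data in any
way. Proofs are given in the Appendix.

\begin{proposition}\label{sandwich}
Let $\lambda>0$ and $n_1,\ldots,n_J>0$. Then both steps have solutions, and any
solutions satisfy
\begin{equation}\label{bounds}
\min_j\frac{n_j}{a_j}\;\leq\;\tilde\theta\;\leq\;\hat\theta\;\leq\;
\min_j\frac{n_j+(J-1)\lambda}{a_j}.
\end{equation}
\end{proposition}

\subsection{Statistical Properties}

When $\lambda$ is small compared with $N$, the two ends of~(\ref{bounds}) have
the same limit.

\begin{proposition}\label{consistent}
Assume~$(\ref{model})$. Let $\lambda=(\max_jn_j)^{1/2}$, or more generally let
$\lambda>0$ satisfy $\lambda/N\to0$ almost surely. Then, almost surely as
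$N\to\infty$,
\[
\tilde\theta\to\theta^*\qquad\text{and}\qquad\hat\theta\to\theta^*,
\]
and for all large $N$ the set $A$ contains only unbiased categories.
\end{proposition}

The assertion about $\tilde\theta$, with $c_j=1$ and
$\lambda=(\max_jn_j)^{1/2}$, is Proposition~2.6 of~\citet{Jiang2013}, in the
almost sure form of their appendix. As there, up to $J-1$ of the $J$ categories
may be biased. The assertion about $A$ is the step on which their argument
rests; here it is a by-product.

\section{Examples}

Three examples illustrate the bound and the role of the assumptions. They are
not used in the proofs. Throughout, $a_j=N$ and $\lambda=(\max_jn_j)^{1/2}$,
and $r_j=n_j-N\hat\theta e^{\hat b_j}$ denotes a residual. Since $f$ is concave
in $(\ln\theta,b)$, a proposed solution of the first step can be verified from
the first-order conditions~(\ref{first-order}) in the Appendix.

\begin{example}
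Let $s>J\geq2$ be integers, $n_1=s^2-Js$ and $n_2=\cdots=n_J=s^2$.
\end{example}

Here $\lambda=s$. The fit $\hat b=0$, $N\hat\theta=s^2-s$ has residuals
$(-(J-1)s,s,\ldots,s)$, so it is optimal. Thus
$N\tilde\theta=N\hat\theta=n_1+(J-1)\lambda$, and the constant $J-1$
in~(\ref{bounds}) cannot be reduced.

\begin{example}
Let $J=2$ and $n=(4,9)$.
\end{example}

Here $\lambda=3$. The fit $\hat b=0$, $N\hat\theta=6.5$ has residuals
$(-2.5,2.5)$, so it is optimal and retains both counts. The stopping rule in
the proof of~\citet{Jiang2013} stops as soon as the next sorted count exceeds
the running mean by more than $\lambda$. As $9>4+3$, it retains only the first
count. The rule therefore need not return $A$, and a proof based on it needs a
further step to relate the two. The bound~(\ref{bounds}) applies to the
maximizer itself.

\begin{example}\label{unconstrained}
Suppose the first step is run over all $b\in\mathbb{R}^J$, and that
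$\theta^*e^{b_j^*}$ takes a common value $\mu$ on a set $M$ of more than $J/2$
categories.
\end{example}

The first-order conditions are now $\sum_jr_j=0$ and $|r_j|\leq\lambda$, with
$r_j=\lambda\sign(\hat b_j)$ for $j\notin A$. Hence at most half of the
$\hat b_j$ are positive and at most half are negative. So there are $i,k\in M$
with $\hat b_i\leq0\leq\hat b_k$, which gives
$n_i-\lambda\leq N\hat\theta\leq n_k+\lambda$, and $\hat\theta\to\mu$ almost
surely. The second step determines $\tilde\theta$ whenever $A$ is nonempty, as
it must be for odd $J$, and then $|\tilde\theta-\hat\theta|\leq\lambda/N$
by~(\ref{refit}). The unconstrained fit is therefore consistent when a majority
of the categories are unbiased. For $b^*=(0,1,1)$, however, both estimators
converge to $e\theta^*$.

\section{Discussion}

Inequality~(\ref{bounds}) explains why the constrained approach needs only one
unbiased category: up to an error of order $\lambda/N$, it reports the smallest
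normalized count. Each $n_j/a_j$ has variance of order $1/N$, so the same
inequality shows that both estimators have error $O_P(N^{-1/2})$ when
$\lambda=(\max_jn_j)^{1/2}$. Independence of the counts is never used.

\citet{Jiang2013} remark that their result should extend to unequal sampling
rates and to larger tuning parameters. Proposition~\ref{consistent} proves both
extensions for $\lambda=o(N)$. Some restriction is necessary. If
$\lambda\geq\max_jn_j$, then every residual is less than $\lambda$, no count is
discarded, and the bias remains.

Some ingredients of our proof are already in~\citet{Jiang2013}: the value of the
residuals outside $A$, the fact that $A$ is nonempty, and the formula for the
refitted estimator (their Propositions~4.1--4.3 and~2.5). Each is derived again
below in a line or two. The simplification comes from using the equation
$\sum_jr_j=0$ to bound each residual from below. This removes the EM fixed
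point argument, the reduced penalized likelihood, the order statistics, and the
stopping rule with its asymptotic analysis. Like the original result, ours
concerns a single isoform.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Proposition~\ref{sandwich}]
The function $m\mapsto n_j\ln m-m$ has its unique maximum at $m=n_j$ and tends
to $-\infty$ at $0$ and at $\infty$. So $b$ and $\ln\theta$ are bounded on the
set where $f\geq f(1,0)$, and $f$ has a maximizer by continuity.

At any maximizer, put $r_j=n_j-a_j\hat\theta e^{\hat b_j}$. The derivative of
$f$ in $\ln\theta$ is $\sum_jr_j$, and its derivative in $b_j$ (from the right,
if $\hat b_j=0$) is $r_j-\lambda$. Therefore
\begin{equation}\label{first-order}
\sum_{j=1}^Jr_j=0,\qquad r_j\leq\lambda\ \text{ for all }j,\qquad
r_j=\lambda\ \text{ for }j\notin A.
\end{equation}
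In particular $A$ is nonempty, since $J\lambda\neq0$. In the second step, each
free $b_j$ sets the $j$th mean equal to $n_j$ whatever the value of $\theta$.
What remains is to maximize $\sum_{j\in A}(n_j\ln\theta-a_j\theta)$, which
gives
\begin{equation}\label{refit}
\tilde\theta=\frac{\sum_{j\in A}n_j}{\sum_{j\in A}a_j}
=\hat\theta+\frac{\sum_{j\in A}r_j}{\sum_{j\in A}a_j}.
\end{equation}

The first inequality in~(\ref{bounds}) holds because $\tilde\theta$ is a
weighted average of ratios $n_j/a_j$. The second holds because
$\sum_{j\in A}r_j=-(J-|A|)\lambda\leq0$. The third holds because, for every
$j$, the constraint $\hat b_j\geq0$ and~(\ref{first-order}) give
\[
a_j\hat\theta-n_j\;\leq\;-r_j\;=\;\sum_{i\neq j}r_i\;\leq\;(J-1)\lambda.
\]

Finally, for $j\notin A$ we have $n_j>a_j\hat\theta\geq a_j\tilde\theta$, so
$\tilde b_j>0$. Keeping the sign constraint in the second step would thus give
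the same solution.
\end{proof}

\subsection*{Proof of consistency}

\begin{proof}[Proof of Proposition~\ref{consistent}]
Let $\mu_j=\theta^*e^{b_j^*}$. By the strong law of large numbers,
$n_j/a_j\to\mu_j$ almost surely for each $j$. (This holds however the
experiments at different depths are coupled. A Poisson variable with mean $m$
has fourth central moment $m+3m^2$, so $\sum_N(n_j/a_j-\mu_j)^4$ has finite
expectation, and its terms tend to zero almost surely.)

Hence, almost surely, all counts are eventually positive, and $\lambda/a_j\to0$
for either choice of $\lambda$. Both ends of~(\ref{bounds}) then converge to
$\min_j\mu_j=\theta^*$, and so do $\tilde\theta$ and $\hat\theta$.

For the last assertion, $j\in A$ implies
$n_j/a_j\leq\hat\theta+\lambda/a_j$ by~(\ref{first-order}). If $b_j^*>0$ this
fails for all large $N$, since the left side tends to $\mu_j>\theta^*$ and the
right side to $\theta^*$.
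\end{proof}

\end{document}
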